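\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Almeida-Thouless line in the Sherrington-Kirkpatrick model\\ with a disorder-dependent Gaussian external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen proved that the Almeida-Thouless line is the phase boundary of the Sherrington-Kirkpatrick model with an independent centered Gaussian external field. We keep the laws of the interactions and of the field, but allow any joint law. With replica symmetry understood as exponential concentration of the overlap, we show that it can fail inside the Almeida-Thouless line at every inverse temperature $\beta>\beta_0$, where $\beta_0<1$. We also show that the field strength needed to force replica symmetry for all joint laws is $(32\sqrt6/\pi+o(1))\beta^4(\log\beta)^{3/2}$ as $\beta\to\infty$. The Almeida-Thouless line is only of order $\beta^2$.
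\end{abstract}

\section{Introduction and main results}

The Sherrington-Kirkpatrick (SK) model \cite{SK} is the basic mean-field model of a spin glass. Its limiting free energy is given by the Parisi formula, proved by Guerra \cite{Guerra} and Talagrand \cite{Tal06}. De Almeida and Thouless \cite{AT} predicted how strong an external field has to be in order to restore replica symmetry. We ask to what extent their answer depends on the field being independent of the interactions.

For a symmetric $N\times N$ matrix $J$ with zero diagonal, $b\in\mathbb R^N$ and $\beta>0$, consider the Gibbs measure
\[
G_{J,b}(\sigma)\propto e^{H(\sigma)},\qquad H(\sigma)=\frac\beta2\,\sigma\cdot J\sigma+b\cdot\sigma,\qquad\sigma\in\{-1,1\}^N.
\]
We write $\la\cdot\ra$ for the average over independent samples $\sigma^1,\sigma^2,\ldots$ and $R=\sigma^1\cdot\sigma^2/N$ for the overlap. Let $W$ be symmetric with zero diagonal and $W_{ij}=g_{ij}/\sqrt N$, where $(g_{ij})_{i<j}$ are i.i.d.\ standard Gaussian. Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$ and $h>0$. The SK model with centered Gaussian external field is $G_{W,h\xi}$.

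Throughout, $z,z'$ are independent standard Gaussian variables. When $W$ and $\xi$ are independent, Chen \cite{Chen} proved that the Parisi formula has a replica symmetric minimizer exactly when $(\beta,h)$ is inside the Almeida-Thouless (AT) line,
\begin{equation}\label{at}
\beta^2\,\e\sech^4\bigl(z\sqrt{h^2+\beta^2q}\bigr)\le1,
\end{equation}
where $q$ is the unique solution of $q=\e\tanh^2(z\sqrt{h^2+\beta^2q})$. For $\beta\le1$, condition \eqref{at} always holds. For $\beta>1$ it reads $h\ge h_{AT}(\beta)$, and $h_{AT}(\beta)\sim4\beta^2/(3\sqrt{2\pi})$ as $\beta\to\infty$; see Section \ref{sec3}. Kim \cite{Kim} extended Chen's theorem to multi-species models. For a constant field, the exactness of the AT line was proved by Lopatto \cite{Lop1}, after work of Toninelli \cite{Ton}, Talagrand \cite{Tal11} and Jagannath-Tobasco \cite{JT}; see \cite{KN,Lop2} for refinements. Mourrat and Schertzer \cite{MS} showed that the criterion can fail for mixed $p$-spin models. In all of these works the field is independent of the interactions.

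Less is known when the field may depend on $W$. At high temperature, functional inequalities hold for all fields at once. This was shown for $\beta<1/4$ in \cite{BB,EKZ}, and the range was enlarged to about $0.295$ in \cite{AKV} and to $1/2$ in \cite{Wang}. At low temperature, fast mixing in a sufficiently strong constant field was obtained in \cite{BER}. In the other direction, Gufler, Schertzer and Schmidt \cite{GSS} found that the Thouless-Anderson-Palmer (TAP) free energy is not concave for some $\beta<1$. This suggests that certain fields create several phases, but it gives no control on the law of those fields.

In this paper, both $W$ and $\xi$ have exactly the laws above, and only their independence is dropped. By a \emph{joint law} we mean a choice, for each $N$, of a distribution of $(W,\xi)$ with these marginals. The Parisi formula no longer applies, so we work with the overlap. A sequence of random Gibbs measures $G$ is called \emph{replica symmetric} if for every $\eta>0$ there is $c>0$ such that
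\begin{equation}\label{rs}
\lim_{N\to\infty}\p\Bigl(G^{\otimes2}\bigl(|R-\la R\ra|\ge\eta\bigr)\le e^{-cN}\Bigr)=1.
\end{equation}
For independent fields, exponential concentration is the form that replica symmetry takes in the interior of the high temperature region \cite[Chapter 13]{Tal11}. Its failure corresponds to the coupled replica criterion of Parisi and Virasoro \cite{PV}. We call $(\beta,h)$ \emph{robust} if $G_{W,h\xi}$ is replica symmetric for every joint law.

Our first result shows that independence is needed along the whole AT line, and even above the critical temperature.

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(i)] There is $h_0>0$ such that $(\beta,h)$ is not robust whenever $0<h\le h_0$ and $1-h^2/4\le\beta\le1$.
\item[(ii)] For every $\beta>1$ there is $h_1(\beta)>h_{AT}(\beta)$ such that $(\beta,h)$ is not robust whenever $0<h<h_1(\beta)$.
\end{enumerate}
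\end{theorem}

Our second result finds the curve that replaces the AT line at low temperature. Set
\[
h_*(\beta)=\frac{32\sqrt6}{\pi}\,\beta^4(\log\beta)^{3/2}.
\]

\begin{theorem}\label{thm2}
For every $\delta\in(0,1)$, the following hold for all sufficiently large $\beta$.
\begin{enumerate}
\item[(i)] If $h\ge(1+\delta)h_*(\beta)$, then $(\beta,h)$ is robust.
\item[(ii)] If $0<h\le(1-\delta)h_*(\beta)$, then $(\beta,h)$ is not robust. If in addition $h\ge h_{AT}(\beta)$, then there is a joint law for which
\[
\liminf_{N\to\infty}\e\bigl\la(R-\la R\ra)^2\bigr\ra>0.
\]
\end{enumerate}
\end{theorem}

The size of $h_*$ has a simple explanation. The signs of the large fields fix most of the spins. They can be chosen so that these spins cancel the $\varepsilon N$ smallest fields, as long as $\pi h^2\varepsilon^3/6<2\beta^2/\pi$. The freed sites can be placed on a set where $W$ has an unusually large average, and they then order as a ferromagnet if $2\beta\sqrt{\varepsilon\log(1/\varepsilon)}>1$. These two conditions are compatible up to $h_*$. Part (i) says that no other mechanism does better.

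Section \ref{sec2} derives the cavity equations for a family of joint laws and proves a criterion for the Poincar\'e inequality. Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec3} and \ref{sec4}.

\section{Preliminary results}\label{sec2}

We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean or operator norm. Recall that $\|W\|\le3$ w.h.p. The mean of a probability measure $\nu$ on $\{-1,1\}^N$ is denoted by $m(\nu)$.

\begin{lemma}\label{lem1}
Replica symmetry is equivalent to each of the following.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $c>0$ such that, w.h.p., every probability measure $\nu\le e^{cN}G$ satisfies $\|m(\nu)-m(G)\|\le\eta\sqrt N$.
\item[(b)] For every $\eta>0$ there is $c>0$ such that, w.h.p., $G(v\cdot(\sigma-m(G))>\eta N)\le e^{-cN}$ for all $v$ with $\|v\|\le\sqrt N$.
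\end{enumerate}
In particular, it is unaffected by a change of $H$ that is $o(N)$ in probability, uniformly in $\sigma$.
\end{lemma}

\begin{proof}
Let $m=m(G)$. On the event in \eqref{rs}, if $\nu\le e^{cN/3}G$, then both $\|m(\nu)\|^2$ and $m(\nu)\cdot m$ are within $(\eta+o(1))N$ of $\|m\|^2$. This gives (a). Conditioning $G$ on a half-space shows that (a) implies (b). Next, (b) implies \eqref{rs} because
\begin{equation}\label{split}
N(R-\la R\ra)=\sigma^2\cdot(\sigma^1-m)+m\cdot(\sigma^2-m).
\end{equation}
The last assertion follows from (a).
\end{proof}

The next lemma produces joint laws. It uses the well-known fact that a weak rank-one perturbation of $W$ cannot be detected reliably; see \cite{PWBM}, and \cite{KZ} for the idea of quiet planting.

\begin{lemma}\label{lem2}
Let $|\ell|<1$, $\tau\in\{-1,1\}^N$ and $J=W+\ell(\tau\tau^T-I)/N$. Let $b$ be a random vector, possibly depending on $W$, whose empirical distribution converges in probability to $N(0,h^2)$ in the quadratic Wasserstein distance. If $(\beta,h)$ is robust, then $G_{J,b}$ is replica symmetric.

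Moreover, if $b$ is obtained from an $N(0,h^2I)$ vector by permuting its entries and changing their signs in any measurable way, then some joint law has the same random overlap distribution as $G_{W,b}$.
\end{lemma}

\begin{proof}
We begin with the second claim. Let $\Pi$ be an independent uniform signed permutation matrix. Then $\Pi W\Pi^T$ has the law of $W$, the vector $\Pi b$ is $N(0,h^2I)$, and the overlap distribution is unchanged.

For the first claim, we may assume that $\tau$ is uniform and independent of $W$, by applying such a $\Pi$. The likelihood ratio $L$ of the law of $J$ with respect to that of $W$ then satisfies
\[
\e L^2\le\e\exp\frac{\ell^2(\tau\cdot\tau')^2}{2N}=\e\cosh^N\frac{\ell z}{\sqrt N}\le(1-\ell^2)^{-1/2},
\]
where $\tau'$ is an independent copy of $\tau$. Hence the relative entropy is bounded. Talagrand's inequality \cite{Tal96} bounds the squared Wasserstein distance to a standard Gaussian measure by twice the relative entropy. So there is $\widetilde W$ with the law of $W$ and $\e\|J-\widetilde W\|^2=O(1/N)$. Take an independent $N(0,h^2I)$ vector, order its absolute values as those of $b$, and give its entries the signs of those of $b$. The result $\tilde b$ satisfies $\|b-\tilde b\|=o(\sqrt N)$ in probability. Now apply the second claim to $(\widetilde W,\tilde b)$ and use Lemma \ref{lem1}.
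\end{proof}

Robustness forces a system of equations to have a continuous solution. Let $\tau(x)$ be the sign of $x$, with $\tau(0)=1$. Call $(a,r,\ell)$ \emph{admissible} if $a:\mathbb R\to\mathbb R$ is continuous off the origin and has at most linear growth, $|\ell|<1$, and
\[
r^2+\beta^2\e a(z)^2=h^2.
\]
We use the distance $\|a-a'\|_2+|r-r'|+|\ell-\ell'|$, where $\|a\|_2^2=\e a(z)^2$. Inside expectations, $a$ and $\tau$ stand for $a(z)$ and $\tau(z)$.

\begin{proposition}\label{prop1}
Assume that $(\beta,h)$ is robust. There are continuous functions $\mu,q,p$ on the set of admissible triples such that, with
\[
\theta=rz+\beta\ell\mu\tau-\beta^2(1-q)a+\beta\sqrt p\,z',
\]
we have
\begin{equation}\label{cav}
\mu=\e\,\tau\tanh\theta,\qquad q=\e\tanh^2\theta,\qquad p=\e(\tanh\theta-a)^2.
\end{equation}
Furthermore, $\mu^2$ is nondecreasing in $\ell$, and $\beta^2\e\sech^4\theta\le1$ wherever $p>0$.
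\end{proposition}

\begin{proof}
Let $z_i$ be the $i/(N+1)$-quantile of $z$. In this proof, $a$ and $\tau$ also denote the vectors with entries $a_i=a(z_i)$ and $\tau_i=\tau(z_i)$. Let $G$ be the Gibbs measure of
\[
H(\sigma)=\frac\beta2(\sigma-a)\cdot W(\sigma-a)+\frac{\beta\ell}{2N}(\tau\cdot\sigma)^2+r\sum_iz_i\sigma_i .
\]
Then $G=G_{J,b}$, with $J$ as in Lemma \ref{lem2} and $b_i=rz_i-\beta(Wa)_i$. The Gaussian vector $Wa$ has covariance $N^{-1}(\|a\|^2I+aa^T-2\,\mathrm{diag}(a_i^2))$, so the empirical distribution of $b$ converges to $N(0,h^2)$. Thus $G$ is replica symmetric. Let $m=m(G)$.

\smallskip
\noindent\emph{Step 1: the order parameters.} By Lemma \ref{lem1}(b), each of the observables $O=R$, $\tau\cdot\sigma/N$ and $a\cdot\sigma/N$ concentrates exponentially around $\la O\ra$. We claim that $\la O\ra-\e\la O\ra\to0$ in probability. Otherwise a subsequential limit law of $\la O\ra$ has two points in its support. Let $U$ be a small interval around one of them. Then $N^{-1}\log\la1_{O\in U}\ra$ is $o(1)$ with probability bounded below, and is less than some $-c<0$ with probability bounded below. This contradicts Gaussian concentration, since it is an $O(N^{-1/2})$-Lipschitz function of $(g_{ij})$.

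The Hamiltonians of two nearby triples at distance less than $t$ differ by $O(tN)$ w.h.p. Lemma \ref{lem1}(a), applied at the first triple, shows that their means are within $\eta\sqrt N$ w.h.p.\ once $t$ is small. A diagonal argument on a countable dense set therefore gives one subsequence along which, for every admissible triple,
\[
\tau\cdot m/N\to\mu,\qquad\|m\|^2/N\to q,\qquad\|m-a\|^2/N\to p
\]
in probability, with deterministic continuous limits. Since $\la(\tau\cdot\sigma)^2\ra$ is nondecreasing in $\ell$, so is $\mu^2$.

\smallskip
\noindent\emph{Step 2: the equations.} This is the usual cavity computation. Put $s=\sigma-a$ and $\chi=1-q$. Under $\e\la\cdot\ra$, in probability,
\begin{equation}\label{conc}
s^1\cdot s^2/N\to p,\qquad\|s\|^2/N\to p+\chi,\qquad\tau\cdot\sigma/N\to\mu.
\end{equation}
The following estimates are uniform over $i$ with $z_i$ in a bounded set. Up to a constant, the part of $H$ that involves site $i$ is
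\[
H_i=s_iY+\sigma_i\Bigl(rz_i+\frac{\beta\ell\tau_i}{N}\sum_{j\ne i}\tau_j\sigma_j\Bigr),\qquad Y=\beta\sum_jW_{ij}s_j.
\]
Let $\la\cdot\ra_i$ be the Gibbs average for $H-H_i$, which is independent of the $i$th row of $W$. The density of $G$ with respect to it is $\varrho=e^{H_i}/\la e^{H_i}\ra_i$. As $Y$ is Gaussian with bounded variance, $\la\varrho^{-1}\ra_i$ has bounded moments. For an event $E$ on two replicas, the Cauchy-Schwarz inequality gives $\la1_E\ra_i\le\la1_E\ra^{1/2}\la\varrho^{-1}\ra_i$. So \eqref{conc} also holds under $\e\la\cdot\ra_i$.

Expanding the square and integrating over the $i$th row of $W$, we deduce that for bounded $t$,
\[
\e\Bigl(\la e^{tY}\ra_i-e^{t\la Y\ra_i+\beta^2\chi t^2/2}\Bigr)^2\to0.
\]
Indeed, the two squares and the product all have expectations tending to $e^{\beta^2t^2(2p+\chi)}$. Taking $t=\pm1-a_i$, we get, in probability,
\begin{equation}\label{mi}
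m_i-\tanh\bigl(rz_i+\beta\ell\mu\tau_i-\beta^2\chi a_i+\la Y\ra_i\bigr)\to0.
\end{equation}
Also $\la Y\ra_i$ converges in law to $N(0,\beta^2p)$. Averaging over $i$ proves \eqref{cav}.

\smallskip
\noindent\emph{Step 3: stability.} The AT condition enters here in the same way as in Bolthausen's iteration \cite{Bol}. For $0<t<1$, let $G'$ be the same model built from a copy $W'$ that is jointly Gaussian with $W$, with entrywise correlation $1-t$. Step 1 applies to the overlap between $G$ and $G'$. Thus, along a further subsequence, $\|m-m(G')\|^2/N$ tends to a constant $d_t$. Since $\|W-W'\|=O(\sqrt t)$ w.h.p., Lemma \ref{lem1}(a) gives $d_t\to0$ as $t\to0$.

Apply \eqref{mi} to both models. The limiting covariance of the two cavity fields is $\beta^2(1-t)(p-d_t/2)$. Hence $d_t=\e(\tanh\theta-\tanh\theta')^2$, where $\theta-\theta'$ is independent of $\theta+\theta'$ and is centered Gaussian with variance
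\[
V_t=\beta^2\bigl((1-t)d_t+2tp\bigr).
\]
If $p>0$, then $V_t>0$ and $d_t/V_t\to\e\sech^4\theta$ as $t\to0$. Since $\beta^2d_t/V_t\le1/(1-t)$, the last assertion follows.
\end{proof}

We next give a criterion for the Poincar\'e inequality. Its proof uses the discrete Bochner method \cite{BCDP}, which was applied to the SK model in \cite{Wang}. It is essential for us to keep the weights $D_i$ below in the first and second order terms. Write $\partial_if=(f|_{\sigma_i=1}-f|_{\sigma_i=-1})/2$.

\begin{proposition}\label{prop2}
There is an absolute constant $C$ with the following property. Consider $G_{J,b}$, and let $A=\beta J$, $A^{(2)}=(A_{ij}^2)$, $y=b+A\sigma$, $D_i=\sech^2y_i$ and $D=\mathrm{diag}(D_i)$. If $\gamma>0$ and, for all $\sigma$,
\begin{equation}\label{crit}
\|D^{1/2}AD^{1/2}\|+2\|D^{1/2}A^{(2)}D^{1/2}\|+C\max_i\sum_j|A_{ij}|^3\le1-\gamma,
\end{equation}
then $\gamma\la(f-\la f\ra)^2\ra\le\sum_i\la D_i(\partial_if)^2\ra$ for every $f$.
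\end{proposition}

\begin{proof}
Let $x_i=\sigma_i-\tanh y_i$ and $u_i=\partial_if$. We use the identities
\[
\la x_i\phi\ra=\la D_i\partial_i\phi\ra,\qquad\partial_i(\phi\psi)=\phi\,\partial_i\psi+\psi\,\partial_i\phi-2\sigma_i\,\partial_i\phi\,\partial_i\psi.
\]
The operator $Lf=\sum_ix_iu_i$ is self-adjoint, and $\la fLf\ra=\sum_i\la D_iu_i^2\ra$ vanishes only for constant $f$. It therefore suffices to show that $\la(Lf)^2\ra\ge\gamma\la fLf\ra$. The diagonal terms of $\la(Lf)^2\ra$ sum to $\la fLf\ra$.

Fix $i\ne j$ and condition on the other spins. Then $k=\partial_i\partial_jf$ and $T=\partial_i\tanh y_j$ are constants. The identities give
\begin{align*}
\la x_ix_ju_iu_j\ra&=-\la TD_iu_iu_j\ra+kB,\\
B&=\la x_jD_iu_i\ra+2T\la\sigma_iD_iu_i\ra\\
&=k\la D_j(D_i-2\sigma_j\partial_jD_i)\ra+\la u_i(D_j\partial_jD_i+2TD_i\tanh y_i)\ra.
\end{align*}
If $C$ is large, \eqref{crit} makes $|A_{ij}|$ small. By Taylor's formula,
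\begin{align*}
\partial_jD_i&=-2A_{ij}D_i\tanh y_i+O(A_{ij}^2D_i),\\
T&=A_{ij}D_j+2A_{ij}^2\sigma_iD_j\tanh y_j+O(|A_{ij}|^3D_j).
\end{align*}
The first order terms in the coefficient of $u_i$ cancel, so
\[
B=k\la D_iD_j\ra(1+O(|A_{ij}|))+O(A_{ij}^2)\la D_iD_j|u_i|\ra .
\]
Completing the square in $k$ yields $kB\ge-O(A_{ij}^4)\la D_iu_i^2\ra$. Consequently,
\begin{align*}
\la x_ix_ju_iu_j\ra\ge&-A_{ij}\la D_iu_i\,D_ju_j\ra-2A_{ij}^2\la\sigma_iD_iu_i\,D_ju_j\tanh y_j\ra\\
&-O(|A_{ij}|^3)\la D_iu_i^2+D_ju_j^2\ra.
\end{align*}
Remove the conditioning, sum over $i\ne j$ and apply \eqref{crit}.
\end{proof}

Finally, we need two estimates on submatrices of $W$. Gordon's inequalities \cite{Gordon} imply that for an $n\times k$ matrix $X$ of i.i.d.\ standard Gaussians,
\begin{equation}\label{gordon}
n\sqrt{2/\pi}-\sqrt{nk}\le\e\min_{\|v\|=1}\|Xv\|_1\le\e\max_{\|v\|=1}\|Xv\|_1\le n\sqrt{2/\pi}+\sqrt{nk}.
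\end{equation}

\begin{lemma}\label{lem3}
There is an absolute constant $C$ such that for $0<\varepsilon<1/4$, w.h.p., every set $S$ of size $\lceil\varepsilon N\rceil$ and every $\sigma\in\{-1,1\}^N$ satisfy
\[
\|W_{S,S}\|\le2\sqrt{\varepsilon\log(1/\varepsilon)}+C\sqrt\varepsilon,\qquad
\frac{\|(W\sigma)_S\|}{\sqrt N}\le\sqrt{2/\pi}+C\sqrt{\varepsilon\log(1/\varepsilon)}.
\]
\end{lemma}

\begin{proof}
For fixed $S$, the norm $\|W_{S,S}\|$ has mean $O(\sqrt\varepsilon)$ and is $\sqrt{2/N}$-Lipschitz in $(g_{ij})$. Also,
\[
\|(W\sigma)_S\|\le\|W\|\sqrt{|S|}+\max_{\|v\|=1}\|W_{S^c,S}v\|_1.
\]
The maximum is $1$-Lipschitz, and its mean is bounded by \eqref{gordon}. Now use Gaussian concentration and a union bound over the at most $(e/\varepsilon)^{|S|}$ sets.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

In both parts, we assume that $(\beta,h)$ is robust and contradict Proposition \ref{prop1}.

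\subsection*{Proof of part (i)}

Let $h$ be small and $1-h^2/4\le\beta\le1$. We construct a path of solutions of \eqref{cav} with $p=0$. Continuity will force the functions in Proposition \ref{prop1} to follow this path, and near its end they will violate monotonicity.

\smallskip
\noindent\emph{Step 1: the path.} For $\lambda\in[0,1]$, we look for a function $a=a_\lambda$ satisfying
\begin{equation}\label{plant}
\artanh a+\beta^2(1-q_\lambda)a=r_\lambda z+\beta\lambda\mu_\lambda\tau,
\end{equation}
where
\[
\mu_\lambda=\e\,\tau a,\qquad q_\lambda=\e a^2,\qquad r_\lambda=(h^2-\beta^2q_\lambda)^{1/2}.
\]
Define a map on $\{a:\tau a\ge0,\ \|a\|_2\le0.7h\}$ by computing these three numbers from $a$ and then solving \eqref{plant} pointwise. The left side of \eqref{plant} has slope at least $2-O(h^2)$. Since $\e z\tau=\sqrt{2/\pi}<0.8$, the right side has norm at most $\sqrt{1.8}\,h<1.35h$. So the map preserves the set.

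On this set, $r_\lambda$ is Lipschitz in $a$ with constant $0.7/\sqrt{0.51}<0.99$, and $\mu_\lambda$ is Lipschitz with constant $1$. The factor $1-q_\lambda$ contributes $O(h^2)$ to the Lipschitz constant of the map, which is therefore at most $1.99/2+O(h^2)<1$. The fixed point $a_\lambda$ is continuous in $\lambda$. It is continuous off the origin as a function of $z$, and satisfies $|a_\lambda|<1$ and $\mu_\lambda>0$.

With $\omega=1-a_\lambda^2$, set
\[
K_\lambda=\e\omega+\frac{2\beta^2(\e\,\omega|a_\lambda|)^2}{1-2\beta^2\e\,\omega a_\lambda^2}.
\]
The denominator lies in $[1/2,1]$. We claim that for small $h$,
\begin{equation}\label{unstable}
\beta K_1>1.
\end{equation}
As $h\to0$, equation \eqref{plant} gives $2a_1=r_1z+\mu_1\tau+o(h)$ in $L^2$, uniformly in $\beta$. Hence $r_1=\sqrt{\pi/2}\,\mu_1+o(h)$, and
\[
q_1=\frac{6+\pi}{8}\mu_1^2+o(h^2),\qquad h^2=\frac{6+5\pi}{8}\mu_1^2+o(h^2).
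\]
It follows that
\[
K_1=1-q_1+2\mu_1^2+o(h^2)=1+\frac{10-\pi}{6+5\pi}h^2+o(h^2).
\]
The coefficient exceeds $0.3$, which proves \eqref{unstable}.

From now on $\beta$ and $h$ are fixed. Let $\mu,q,p$ be the functions of Proposition \ref{prop1} at $(a_\lambda,r_\lambda,\ell)$. They are continuous in $(\lambda,\ell)\in[0,1]\times(-1,1)$. Write $a=a_\lambda$ and $m=\tanh\theta$. By \eqref{plant}, we have $\theta=\artanh a+\Delta$, where
\[
\Delta=e\tau+da+\beta\sqrt p\,z',\qquad e=\beta(\ell\mu-\lambda\mu_\lambda),\qquad d=\beta^2(q-q_\lambda).
\]
Note that $|\mu-\mu_\lambda|\le\sqrt p$ and $|q-q_\lambda|\le2\sqrt p$. Define
\[
\Lambda=\{\lambda\in[0,1):p(\lambda,\lambda)=0\}.
\]

\noindent\emph{Step 2: $0\in\Lambda$.} Since $\artanh'x\ge1+x^2$,
\[
\Delta^2\ge(m-a)^2\Bigl(1+\frac23(m^2+ma+a^2)\Bigr)=(m-a)^2+\frac{(m^2-a^2)^2}{2}+\frac{(m-a)^4}{6}.
\]
At $\lambda=\ell=0$ we have $e=0$. By Jensen's inequality and $\beta\le1$,
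\[
p+\frac{(q-q_0)^2}{2}+\frac{p^2}{6}\le\e\Delta^2\le q_0(q-q_0)^2+p.
\]
As $q_0\le1/2$, this forces $p=0$.

\smallskip
\noindent\emph{Step 3: a local expansion.} Suppose that $p$ and $|\ell-\lambda|$ are sufficiently small. Then $e$ and $d$ are small and $\mu>0$. All constants in this step are uniform in $\lambda$. From $m-a=\omega\Delta+O(\Delta^2)$,
\[
\sqrt p\le|e|+|d|+\beta\|\omega\|_2\sqrt p+O(e^2+d^2+p).
\]
Since $\max_\lambda\|\omega\|_2<1$, we get $p=O(e^2+d^2)$. Then \eqref{cav} gives
\begin{align*}
\mu-\mu_\lambda&=e\,\e\omega+d\,\e\,\omega|a|+O(e^2+d^2),\\
d&=2\beta^2\bigl(e\,\e\,\omega|a|+d\,\e\,\omega a^2\bigr)+O(e^2+d^2).
\end{align*}
Thus $d=O(|e|)$ and $\mu-\mu_\lambda=K_\lambda e+O(e^2)$. By the definition of $e$,
\begin{equation}\label{local}
\beta\mu(\ell-\lambda)=(\mu-\mu_\lambda)\bigl(K_\lambda^{-1}-\beta\lambda+O(|\mu-\mu_\lambda|)\bigr).
\end{equation}
In particular, in this regime,
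\begin{equation}\label{rigid}
\mu=\mu_\lambda\quad\Longrightarrow\quad\ell=\lambda\ \text{ and }\ p=0.
\end{equation}

\noindent\emph{Step 4: continuation.} The set $\Lambda$ is closed in $[0,1)$. To see that it is open, let $\lambda_0\in\Lambda$. Choose $t>0$ so small that Step 3 applies whenever $|\lambda-\lambda_0|\le t$ and $|\ell-\lambda_0|\le t$. There $\mu$ is positive, and so it is nondecreasing in $\ell$. By \eqref{rigid}, the inequalities
\[
\mu(\lambda,\lambda_0-t)<\mu_\lambda<\mu(\lambda,\lambda_0+t)
\]
hold at $\lambda=\lambda_0$. By continuity they hold for all nearby $\lambda$. For each such $\lambda$, some $\ell$ in this interval satisfies $\mu(\lambda,\ell)=\mu_\lambda$, and \eqref{rigid} shows that $\lambda\in\Lambda$. Hence $\Lambda=[0,1)$.

For any $\lambda<1$, we may now let $\ell\downarrow\lambda$ in \eqref{local}. Monotonicity of $\mu$ gives $\beta\lambda K_\lambda\le1$. Letting $\lambda\uparrow1$ contradicts \eqref{unstable}.\qed

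\subsection*{Proof of part (ii)}

Let $\beta>1$, and set
\[
\alpha(w)=\beta^2\e\sech^4(z\sqrt w),\qquad\Gamma(w)=w-\beta^2\e\tanh^2(z\sqrt w).
\]
The function $\alpha$ decreases from $\beta^2$ to $0$. Define $w_\beta$ by $\alpha(w_\beta)=1$. Since $\frac12(\tanh^2)''=3\sech^4-2\sech^2$, Gaussian integration by parts gives $\Gamma'>1-\alpha$. So $\Gamma$ increases to infinity on $[w_\beta,\infty)$. The Gaussian Poincar\'e inequality gives $\Gamma(w_\beta)>0$. It follows that \eqref{at} is equivalent to $h\ge h_{AT}(\beta):=\Gamma(w_\beta)^{1/2}$. The asymptotics of $h_{AT}$ follow from $\int\sech^4=4/3$.

Apply Proposition \ref{prop1} with $r=h/\sqrt2$, $a(z)=rz/\beta$ and $\ell=0$. Put $y=\beta(1-q)$. Then $\theta=r(1-y)z+\beta\sqrt p\,z'$ is centered Gaussian; call its variance $w$. Since $a$ is unbounded, $p>0$. Therefore $\alpha(w)\le1$, so $w\ge w_\beta$ and $y\le\alpha(w)^{1/2}\le1$. Gaussian integration by parts in \eqref{cav} gives
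\[
\beta^2p=\beta^2q-2r^2y(1-y)+r^2.
\]
As $w=r^2(1-y)^2+\beta^2p$, we obtain
\[
h_{AT}(\beta)^2\le\Gamma(w)=h^2\Bigl(1-2y+\frac32y^2\Bigr)\le h^2\Bigl(1-\frac y2\Bigr).
\]
In particular $w\le h^2+\beta^2$, and so
\[
h_{AT}(\beta)^2\le h^2\Bigl(1-\frac\beta2\,\e\sech^2\bigl(z\sqrt{h^2+\beta^2}\bigr)\Bigr).
\]
This inequality is false for $0<h\le h_{AT}(\beta)$. By continuity it is false on a larger interval $(0,h_1(\beta))$.\qed

\section{Proof of Theorem \ref{thm2}}\label{sec4}

Set $\varepsilon_\beta=1/(8\beta^2\log\beta)$. Then
\begin{equation}\label{scales}
\frac\pi6h_*(\beta)^2\varepsilon_\beta^3=\frac2\pi\beta^2,\qquad\lim_{\beta\to\infty}2\beta\sqrt{\varepsilon_\beta\log(1/\varepsilon_\beta)}=1.
\end{equation}
In this section, $o(1)$ refers to $\beta\to\infty$, uniformly in $h$, and constants may depend on $\delta$. The term w.h.p.\ still refers to $N\to\infty$ with $\beta,h$ fixed. We use that the quantile function of $|z|$ has slope at least $\sqrt{\pi/2}$, with equality at the origin.

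\subsection*{Proof of part (i)}

Let $\varepsilon=(1+\delta)^{-1/3}\varepsilon_\beta$. By \eqref{scales} and the law of large numbers, w.h.p.\ every set $S$ of size $\lceil\varepsilon N\rceil$ satisfies
\[
\|h\xi_S\|^2\ge\Bigl(1+\frac\delta2\Bigr)\frac2\pi\beta^2N.
\]
This event concerns only $\xi$, and all other events used below concern only $W$. So they hold together w.h.p.\ under every joint law.

Let $u\in[-1,1]^N$, $\sigma\in\{-1,1\}^N$ and $y=h\xi+u+\beta W\sigma$. Then fewer than $\lceil\varepsilon N\rceil$ sites have $|y_i|\le\beta$. Indeed, on a set $S$ of that many such sites, Lemma \ref{lem3} would give
\[
\|h\xi_S\|\le(\beta+1)\sqrt{|S|}+\beta\|(W\sigma)_S\|\le\bigl(\sqrt{2/\pi}+o(1)\bigr)\beta\sqrt N.
\]
At all other sites, $D_i=\sech^2y_i\le4e^{-2\beta}$. With $A=\beta W$, Lemma \ref{lem3} and \eqref{scales} give
\[
\|D^{1/2}AD^{1/2}\|\le\beta\max_{|S|=\lceil\varepsilon N\rceil}\|W_{S,S}\|+O(\beta e^{-\beta})\le(1+\delta)^{-1/6}+o(1).
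\]
As $N\to\infty$, the norm bound for Wigner matrices gives $\|A^{(2)}-\beta^2\one\one^T/N\|\to0$ in probability. Also $\max_i\sum_j|A_{ij}|^3\to0$ in probability. Moreover,
\[
\frac{\beta^2}{N}\|D^{1/2}\one\one^TD^{1/2}\|=\frac{\beta^2}{N}\tr D\le\beta^2(\varepsilon+4e^{-2\beta})=o(1).
\]
Thus, w.h.p., \eqref{crit} holds with some $\gamma=\gamma(\delta)>0$ for all the fields $h\xi+u$. By Proposition \ref{prop2}, the covariance matrix of $G_{W,h\xi+u}$ is at most $\gamma^{-1}I$. This matrix is the Hessian of the log-partition function in the field. Hence, under $G_{W,h\xi}$,
\[
\log\bigl\la e^{u\cdot(\sigma-\la\sigma\ra)}\bigr\ra\le\frac{\|u\|^2}{2\gamma},\qquad u\in[-1,1]^N.
\]
Markov's inequality and \eqref{split} now give \eqref{rs}.\qed

\subsection*{Proof of part (ii)}

By Theorem \ref{thm1}(ii), we may assume that $h_{AT}(\beta)\le h\le(1-\delta)h_*(\beta)$. Define $\varepsilon$, $\Theta$ and $k$ by
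\[
\frac\pi6h^2\varepsilon^3=(1-\delta)\frac2\pi\beta^2,\qquad\Theta=2\beta\sqrt{\varepsilon\log(1/\varepsilon)},\qquad k=2\lfloor\varepsilon N/2\rfloor.
\]
Then $\varepsilon=o(1)$ and $\beta\sqrt\varepsilon=o(\Theta)$. By \eqref{scales}, $\Theta\ge(1-\delta)^{-1/6}-o(1)$. Let $\mathcal I(x)=\int_0^x\artanh t\,dt=x^2/2+O(x^4)$. We can fix $x_0,\rho\in(0,1)$, depending only on $\delta$, such that for large $\beta$,
\begin{equation}\label{cw}
\Theta x_0^2/2-\mathcal I(x_0)\ge4\rho\Theta.
\end{equation}
Let $\zeta_1\le\cdots\le\zeta_N$ be the absolute values of an $N(0,h^2I)$ vector independent of $W$. By Lemma \ref{lem2}, we are free to assign these values to the sites, and to choose their signs, after looking at $W$.

\smallskip
\noindent\emph{Step 1: a ferromagnetic set.} For $|S|=k$ and $\sigma\in\{-1,1\}^S$, let $Q_S(\sigma)=\frac\beta2\sigma\cdot W_{S,S}\sigma$. The size of $\max_SQ_S(\one)$ is known, see \cite{GJS}. We prove the version we need by Frieze's combination of the second moment method and concentration \cite{Frieze}.

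Let $M=\lfloor1/(\varepsilon\log(1/\varepsilon))\rfloor$ and $B=\{1,\ldots,kM\}$, so that $|B|/N=o(1)$. Split $B$ into $k$ groups of size $M$, and consider the $M^k$ sets with one site in each group. Let $X_S$ be $Q_S(\one)$ divided by its standard deviation $\beta\sqrt{k(k-1)/(2N)}$. If $|S\cap S'|=xk$, the correlation of $X_S$ and $X_{S'}$ is at most $x^2$. Let $Z$ count the sets with $X_S\ge t:=\sqrt{2k\log M}$. Then $\e Z\ge c/t$, and
\[
\e Z^2\le\sum_{j=0}^k\binom kjM^{2k-j}M^{-2k/(1+(j/k)^2)}\le2^k,
\]
because $(2-x)(1+x^2)\le2$ on $[0,1]$. So $\p(\max X_S\ge t)\ge c^2t^{-2}2^{-k}$, and Gaussian concentration gives $\max X_S\ge t-2\sqrt k$ w.h.p. From now on $S$ is the maximizer and $Q=Q_S$. The set $S$ depends only on $W_{B,B}$, and w.h.p.
\begin{equation}\label{top}
Q(\one)\ge(1-o(1))\Theta k/2.
\end{equation}

For a fixed set $S'$ of size $k$ and $|\sigma\cdot\one|\le\rho k$, the variance of $Q_{S'}(\one)+\rho Q_{S'}(\sigma)$ is at most $1+3\rho^2$ times that of $Q_{S'}(\one)$. A union bound over the at most $(2M)^k$ pairs $(S',\sigma)$ shows that w.h.p.\ all these variables are at most $(1+2\rho^2+o(1))\Theta k/2$. With \eqref{top}, this gives
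\begin{equation}\label{slab}
Q(\sigma)\le(\rho+o(1))\Theta k\qquad\text{if }|\sigma\cdot\one|\le\rho k.
\end{equation}

\noindent\emph{Step 2: the field on $S$.} We place $\zeta_1,\ldots,\zeta_k$ on $S$. W.h.p., $T:=\zeta_k$ is of order $\beta/\sqrt\varepsilon$, so that $\Theta=o(T)$, and
\[
\sum_{j\le k}\zeta_j^2=(1-\delta+o(1))\frac2\pi\beta^2N.
\]
Let $n=\lfloor\rho\Theta k/T\rfloor$. Cut the ranks $1,\ldots,k$ into consecutive blocks of length $2n$, and pair $j$ with $j+n$ in each block. Pair the $o(k)$ remaining ranks consecutively. Write the two values in a pair $P$ as $c_P\pm d_P$, with $d_P\ge0$. W.h.p., all $d_P$ are at most $\rho\Theta$, and all but $o(k)$ of them equal $(1/2+o(1))\rho\Theta$.

Assign two sites $i,i'\in S$ to each pair $P$, and set $\bar b_i=c_P$ and $\bar b_{i'}=-c_P$. For any choice of signs $s=(s_P)$, define
\[
b^s_i=\bar b_i+s_Pd_P,\qquad b^s_{i'}=\bar b_{i'}+s_Pd_P.
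\]
For every $s$, the absolute values of $b^s$ on $S$ are exactly $\zeta_1,\ldots,\zeta_k$.

\smallskip
\noindent\emph{Step 3: cancelling $\bar b$.} We construct a vector $\tau$ that vanishes on $S$ and has entries $\pm1$ elsewhere. On $B\setminus S$, take independent uniform signs. W.h.p., the vector $v_0=-\bar b/\beta-W_{S,B\setminus S}\tau_{B\setminus S}$ satisfies
\[
\|v_0\|\le\bigl(\sqrt{1-\delta}+o(1)\bigr)\sqrt{2N/\pi}.
\]
The convex set $W_{S,B^c}[-1,1]^{B^c}$ has support function $v\mapsto\|W_{B^c,S}v\|_1$. Given $S$, the entries of $W_{B^c,S}$ are i.i.d.\ Gaussian. By \eqref{gordon} and concentration, this set contains w.h.p.\ the centered ball of radius $(1-o(1))\sqrt{2N/\pi}$. Hence it contains $v_0$.

An extreme point of $\{x\in[-1,1]^{B^c}:W_{S,B^c}x=v_0\}$ has at most $k$ coordinates in $(-1,1)$. W.h.p., every column of $W_{S,B^c}$ has squared norm at most $2\varepsilon$. Independent unbiased rounding of those coordinates to $\pm1$ therefore has mean squared error at most $2\varepsilon k$. Let $\tau_{B^c}$ be a rounding that achieves this bound. Then
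\begin{equation}\label{cancel}
\|\bar b+\beta(W\tau)_S\|_1\le\beta\sqrt{2\varepsilon}\,k=o(\Theta k).
\end{equation}
Complete the definition of $b^s$ by placing $\zeta_{k+1},\ldots,\zeta_N$ on $S^c$ in any order, with the signs $\tau_i$.

\smallskip
\noindent\emph{Step 4: the spins outside $S$.} For $i\notin S$, split $(W\tau)_i$ into the sums over $B\setminus S$ and over $B^c$. Given $W$, the first is a sum of independent signs with variance at most $\|W\|^2$. The second is conditionally Gaussian with variance at most one, since $W_{S^c,B^c}$ was not used to construct $\tau$. So on $\{\|W\|\le3\}$, the expectation of $(\beta|(W\tau)_i|-T/2)_+$ is $O(\beta e^{-c/\varepsilon})$. By Markov's inequality, for large $N$ there is probability at least $1/2$ that all the preceding events hold and
\[
\sum_{i\notin S}\bigl(\beta|(W\tau)_i|-T/2\bigr)_+\le\beta\varepsilon^2N=o(\Theta k).
\]
We work on this event.

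Let $H$ be the Hamiltonian of $G_{W,b^s}$. If $\sigma$ differs from $\tau$ outside $S$ exactly on the set $F$, then
\begin{align*}
H(\sigma)-H(\sigma_S,\tau_{S^c})&\le-T|F|+2\beta\varepsilon^2N+6\beta\sqrt{k|F|}+6\beta|F|\\
&\le-T|F|/2+o(\Theta k).
\end{align*}
Here we used $\beta=o(T)$ and $\beta^2/T=O(\beta\sqrt\varepsilon)$. Also $\sum_Fe^{-T|F|/2}\le\exp(Ne^{-T/2})=e^{o(k)}$. Together with the term $F=\emptyset$ and \eqref{cancel}, this shows that the marginal of $G_{W,b^s}$ on $S$ is proportional to
\[
w_s(\sigma)=\exp\bigl(Q(\sigma)+(b^s_S-\bar b)\cdot\sigma+o(\Theta k)\bigr),\qquad\sigma\in\{-1,1\}^S,
\]
uniformly in $\sigma$ and $s$.

\smallskip
\noindent\emph{Step 5: two phases.} Let $E_\pm=\{\pm\sigma\cdot\one>\rho k\}$, and let $E_0$ be the rest of $\{-1,1\}^S$. We have $|(b^s_S-\bar b)\cdot\sigma|\le\rho\Theta k$. By \eqref{slab},
\[
\sum_{\sigma\in E_0}w_s(\sigma)\le2^ke^{(2\rho+o(1))\Theta k}.
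\]
Apply the Gibbs variational principle with independent spins of mean $x_0$. By \eqref{top} and \eqref{cw},
\[
\sum_\sigma w_s(\sigma)\ge2^k\exp\bigl(x_0^2Q(\one)-k\mathcal I(x_0)-(\rho+o(1))\Theta k\bigr)\ge2^ke^{(3\rho-o(1))\Theta k}.
\]
So $E_0$ has exponentially small Gibbs mass, uniformly in $s$.

If all $s_P=1$ and $\sigma\in E_+$, then $(b^s_S-\bar b)\cdot\sigma\ge(\rho^2/2-o(1))\Theta k$. As $Q$ is even, $w_s(\sigma)\ge w_s(-\sigma)$, and $E_+$ has at least as much mass as $E_-$. If all $s_P=-1$, the reverse holds. Changing one sign $s_P$ changes the logarithm of the ratio of the two masses by at most $8\rho\Theta$. Changing the signs one at a time, we find an $s$ for which both masses are at least $e^{-8\rho\Theta}/3$. This is the field we choose.

For this field, the Gibbs variance of $\sum_{i\in S}\sigma_i$ is at least $cN^2$, where $c=c(\beta,h)>0$. So the covariance matrix $\Sigma$ of the spins has $\|\Sigma\|\ge cN$, and
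\[
\bigl\la(R-\la R\ra)^2\bigr\ra=\frac{\tr\Sigma^2+2\la\sigma\ra\cdot\Sigma\la\sigma\ra}{N^2}\ge c^2.
\]
This holds with probability at least $1/2$ for all large $N$. On the remaining event we arrange the field arbitrarily. Lemma \ref{lem2} provides the required joint law.\qed

\begin{remark}
The proof shows that $h_*$ is also a dynamical threshold at large $\beta$. For $h\ge(1+\delta)h_*$ and every joint law, the Glauber dynamics with rate one per site has spectral gap at least $\gamma(\delta)$ w.h.p. For $h_{AT}\le h\le(1-\delta)h_*$ and the joint law constructed above, the bottleneck $E_0$ makes the gap exponentially small with probability at least $1/2$.

The conclusion of Theorem \ref{thm1} is weaker than that of Theorem \ref{thm2}(ii): it shows that \eqref{rs} fails, but not that the variance of the overlap stays positive. We also do not determine the infimum of the values of $\beta$ for which some $(\beta,h)$ is not robust. Theorem \ref{thm1}(i) shows that it is strictly less than one.
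\end{remark}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{AT} J.~R.~L. de Almeida and D.~J. Thouless, \emph{Stability of the Sherrington-Kirkpatrick solution of a spin glass model}, J. Phys. A \textbf{11} (1978), 983--990.

\bibitem{AKV} N.~Anari, F.~Koehler, and T.-D. Vuong, \emph{Trickle-down in localization schemes and applications}, Proceedings of STOC, 2024.

\bibitem{BER} A.~S. Bandeira, A.~El Alaoui, and A.~R\"odder, \emph{Mixing of Glauber dynamics on high overlap Gibbs measures}, preprint, 2026.

\bibitem{BB} R.~Bauerschmidt and T.~Bodineau, \emph{A very simple proof of the LSI for high temperature spin systems}, J. Funct. Anal. \textbf{276} (2019), 2582--2588.

\bibitem{Bol} E.~Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model}, Comm. Math. Phys. \textbf{325} (2014), 333--366.

\bibitem{BCDP} A.-S. Boudou, P.~Caputo, P.~Dai Pra, and G.~Posta, \emph{Spectral gap estimates for interacting particle systems via a Bochner-type identity}, J. Funct. Anal. \textbf{232} (2006), 222--258.

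\bibitem{Chen} W.-K. Chen, \emph{On the Almeida-Thouless transition line in the Sherrington-Kirkpatrick model with centered Gaussian external field}, arXiv:2103.04802.

\bibitem{EKZ} R.~Eldan, F.~Koehler, and O.~Zeitouni, \emph{A spectral condition for spectral gap: fast mixing in high-temperature Ising models}, Probab. Theory Related Fields \textbf{182} (2022), 1035--1051.

\bibitem{Frieze} A.~M. Frieze, \emph{On the independence number of random graphs}, Discrete Math. \textbf{81} (1990), 171--175.

\bibitem{GJS} D.~Gamarnik, A.~Jagannath, and S.~Sen, \emph{The overlap gap property in principal submatrix recovery}, Probab. Theory Related Fields \textbf{181} (2021), 757--814.

\bibitem{Gordon} Y.~Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. \textbf{50} (1985), 265--289.

\bibitem{Guerra} F.~Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. \textbf{233} (2003), 1--12.

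\bibitem{GSS} S.~Gufler, A.~Schertzer, and M.~A. Schmidt, \emph{On the concavity of the TAP free energy in the SK model}, Stochastic Process. Appl. \textbf{164} (2023), 160--182.

\bibitem{JT} A.~Jagannath and I.~Tobasco, \emph{Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Related Fields \textbf{167} (2017), 615--672.

\bibitem{Kim} H.~Kim, \emph{On the de Almeida-Thouless transition surface in the multi-species SK model with centered Gaussian external field}, arXiv:2509.18066.

\bibitem{KZ} F.~Krzakala and L.~Zdeborov\'a, \emph{Hiding quiet solutions in random constraint satisfaction problems}, Phys. Rev. Lett. \textbf{102} (2009), 238701.

\bibitem{KN} S.~Kusuoka and S.~Nakajima, \emph{A quantitative replica-symmetric bound for Sherrington-Kirkpatrick model in the entire de Almeida-Thouless region}, arXiv:2608.23413.

\bibitem{Lop1} P.~Lopatto, \emph{Replica symmetry up to the de Almeida-Thouless line in the Sherrington-Kirkpatrick model}, arXiv:2604.11921.

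\bibitem{Lop2} P.~Lopatto, \emph{Parisi measure of the Sherrington-Kirkpatrick model with external field}, arXiv:2610.00127.

\bibitem{MS} J.-C. Mourrat and A.~Schertzer, \emph{On the local nature of the de Almeida-Thouless line for mixed $p$-spin glasses}, arXiv:2602.04383.

\bibitem{PV} G.~Parisi and M.~A. Virasoro, \emph{On a mechanism for explicit replica symmetry breaking}, J. Physique \textbf{50} (1989), 3317--3329.

\bibitem{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra, \emph{Optimality and sub-optimality of PCA I: Spiked random matrix models}, Ann. Statist. \textbf{46} (2018), 2416--2451.

\bibitem{SK} D.~Sherrington and S.~Kirkpatrick, \emph{Solvable model of a spin-glass}, Phys. Rev. Lett. \textbf{35} (1975), 1792--1796.

\bibitem{Tal96} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. \textbf{6} (1996), 587--600.

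\bibitem{Tal06} M.~Talagrand, \emph{The Parisi formula}, Ann. of Math. \textbf{163} (2006), 221--263.

\bibitem{Tal11} M.~Talagrand, \emph{Mean field models for spin glasses. Volume II}, Springer, 2011.

\bibitem{Ton} F.~L. Toninelli, \emph{About the Almeida-Thouless transition line in the Sherrington-Kirkpatrick mean-field spin glass model}, Europhys. Lett. \textbf{60} (2002), 764--767.

\bibitem{Wang} S.~Wang, \emph{Optimal mixing of Glauber dynamics for the Sherrington-Kirkpatrick model at $\beta<1/2$}, preprint, 2026.

\end{thebibliography}
}

\end{document}
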